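# System of Spheres-based Revisions without Success

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two level credibility-limited revision accepts an input, merely withdraws its negation, or ignores it. Garapa, Fermé and Reis characterized the sphere-based operators of this kind by eleven postulates. We extend their theorem to all operators on a consistent belief set that satisfy the AGM revision postulates other than success, together with N-persistence and N-relative success. These operators are represented by *local* systems of spheres. Those that have an underlying AGM revision are represented by a single system of spheres made of pairs of worlds. Both results hold for finite and infinite propositional languages. A corollary gives a semantics for AGM contraction with recovery weakened to failure.

We also consider all sets formed from the eleven postulates and N-relative success that retain closure, extensionality, inclusion and vacuity. Over finite languages, such a set has a semantics by a fixed number of relations on worlds exactly when our theorem covers it, and we determine the least arity required.

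## 1 Introduction

*Belief change* studies how an agent should modify her beliefs when she receives information. In the AGM model [1], beliefs form a logically closed set, and the operations on that set are constrained by postulates. Grove [13] showed that the eight postulates for revision describe exactly the operators that select the most plausible worlds of the input in a system of spheres.

One of these postulates, *success*, requires that every input be believed. Credibility-limited revision [15] allows the agent to ignore an input instead. *Two level credibility-limited revision* [2, 8] adds a third response, in which she only stops believing the negation of the input. Garapa, Fermé and Reis [9] gave a sphere semantics for such operators and characterized it by eleven postulates.

Three of their postulates restrict the agent considerably. *Weak relative success* prevents her from acquiring any belief from an input that she does not fully accept. *Strict improvement* prevents her from accepting a precise report while doubting a vaguer one. *N-recovery* imposes the much debated recovery property on her doubts.

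In this paper we remove all three. We keep only N-relative success, a consequence of the eleven postulates which says that a rejected input changes nothing. For a consistent belief set we obtain the following results.

- The resulting eight postulates are characterized by local systems of spheres (Theorem 1). This also yields a representation of contractions that satisfy both supplementary AGM postulates but need not satisfy recovery (Corollary 1).
- An operator in this class has an underlying AGM revision exactly when it is given by one chain of spheres of pairs of worlds (Theorem 2). Conditions on that chain give back the semantic characterization in [9] (Theorem 3).
- Among the sets of these postulates that retain closure, extensionality, inclusion and vacuity, no set outside the scope of Theorem 1 has a semantics by a fixed number of relations on worlds. Without weak relative success or without N-recovery, binary relations are already insufficient (Theorem 4).

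Section 2 fixes notation, and Section 3 recalls two level revisions and their postulates. Section 4 contains the constructions and the theorems. Section 5 discusses related work, and Section 6 concludes. Full proofs are in the Appendix.

## 2 Background

### 2.1 Formal Preliminaries

Let $\mathcal L$ be a propositional language with the usual connectives. Let $Cn$ be a Tarskian consequence operation that is supraclassical, compact and satisfies deduction. A *belief set* is a set closed under $Cn$, and $\mathbf K+\alpha=Cn(\mathbf K\cup\{\alpha\})$. **Throughout, $\mathbf K$ is a consistent belief set.**

The set of *worlds*, that is, of maximal consistent sets, is $W$. We write $\|X\|$ for the set of worlds that include $X\subseteq\mathcal L$, and we put $C=\|\mathbf K\|$. Sets of the form $\|X\|$ are *closed*, and sets of the form $\|\alpha\|$ are *definable*. For $Y\subseteq W$ let $Th(Y)=\bigcap Y$, with $Th(\emptyset)=\mathcal L$. Two sets *meet* if their intersection is non-empty; otherwise each *misses* the other.

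We use the following standard facts.

- For belief sets $T,T'$ we have $Th(\|T\|)=T$ and $\|T\cap T'\|=\|T\|\cup\|T'\|$.
- $\neg\alpha\notin Th(Y)$ if and only if $Y$ meets $\|\alpha\|$. Moreover, $Th(Y)+\alpha=Th(Y\cap\|\alpha\|)$.
- Finite sets are closed. A world outside a closed set lies in a definable set that misses it.
- (Compactness) A cover of a definable set by definable sets has a finite subcover. Closed sets with the finite intersection property have a common element.

### 2.2 AGM Revisions and Contractions

An *AGM revision* [1] is an operator $\star$ on $\mathbf K$ that satisfies:

- **(Closure)** $\mathbf K\star\alpha=Cn(\mathbf K\star\alpha)$.
- **(Success)** $\alpha\in\mathbf K\star\alpha$.
- **(Inclusion)** $\mathbf K\star\alpha\subseteq\mathbf K+\alpha$.
- **(Vacuity)** If $\neg\alpha\notin\mathbf K$, then $\mathbf K+\alpha\subseteq\mathbf K\star\alpha$.
- **(Consistency)** If $\alpha$ is consistent, then so is $\mathbf K\star\alpha$.
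- **(Extensionality)** If $\vdash\alpha\leftrightarrow\beta$, then $\mathbf K\star\alpha=\mathbf K\star\beta$.
- **(Disjunctive overlap)** $\mathbf K\star\alpha\cap\mathbf K\star\beta\subseteq\mathbf K\star(\alpha\vee\beta)$.
- **(Disjunctive inclusion)** If $\neg\alpha\notin\mathbf K\star(\alpha\vee\beta)$, then $\mathbf K\star(\alpha\vee\beta)\subseteq\mathbf K\star\alpha$.

Adapting the terminology of Makinson [17], we call $\div$ a *supplemented withdrawal* if its outcomes are belief sets included in $\mathbf K$, it treats equivalent sentences alike, and:

- $\mathbf K\div\alpha=\mathbf K$ if $\alpha\notin\mathbf K$ (vacuity) or $\vdash\alpha$ (failure);
- $\alpha\notin\mathbf K\div\alpha$ if $\nvdash\alpha$;
- $\mathbf K\div\alpha\cap\mathbf K\div\beta\subseteq\mathbf K\div(\alpha\wedge\beta)$;
- if $\alpha\notin\mathbf K\div(\alpha\wedge\beta)$, then $\mathbf K\div(\alpha\wedge\beta)\subseteq\mathbf K\div\alpha$.

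These are the eight AGM contraction postulates, with *recovery*, $\mathbf K\subseteq(\mathbf K\div\alpha)+\alpha$, replaced by its consequence failure.

### 2.3 Sphere-based Operations of Belief Change

**Definition 1 ([13, 15]).** A *system of spheres* centred on $C$ is a family $\mathbb S$ of subsets of $W$ such that:

- $\mathbb S$ is totally ordered by inclusion and has least element $C$;
- whenever some member of $\mathbb S$ meets $\|\alpha\|$, there is a least such member $S_\alpha$.

If $W\in\mathbb S$, then $\mathbf K\star\alpha=Th(S_\alpha\cap\|\alpha\|)$, with outcome $\mathcal L$ for inconsistent $\alpha$, defines an AGM revision [13].

## 3 Two Level Credibility-limited Revisions

**Definition 2 ([9]).** A *two level system of spheres* is a pair $(\mathbb S_i,\mathbb S)$ of systems of spheres centred on $C$ in which $\mathbb S_i$ is an initial segment of $\mathbb S$. It induces the operator

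$$
\mathbf K\odot\alpha=\begin{cases}Th(S_\alpha\cap\|\alpha\|)&\text{if }S_\alpha\in\mathbb S_i,\\ Th(C\cup(S_\alpha\cap\|\alpha\|))&\text{if }S_\alpha\in\mathbb S\setminus\mathbb S_i,\\ \mathbf K&\text{if no sphere meets }\|\alpha\|.\end{cases}
$$

### 3.1 Postulates

The following postulates are listed in [8, 9].

- **(N-persistence)** If $\neg\beta\in\mathbf K\odot\beta$, then $\neg\beta\in\mathbf K\odot\alpha$.
- **(N-relative success)** If $\neg\alpha\in\mathbf K\odot\alpha$, then $\mathbf K\odot\alpha=\mathbf K$.
- **(Consistency preservation)** $\mathbf K\odot\alpha$ is consistent.
- **(Weak relative success)** $\alpha\in\mathbf K\odot\alpha$ or $\mathbf K\odot\alpha\subseteq\mathbf K$.
- **(Strict improvement)** If $\alpha\in\mathbf K\odot\alpha$ and $\vdash\alpha\to\beta$, then $\beta\in\mathbf K\odot\beta$.
- **(N-recovery)** $\mathbf K\subseteq(\mathbf K\odot\alpha)+\neg\alpha$.

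The *core postulates* are closure, extensionality, inclusion, vacuity, disjunctive overlap, disjunctive inclusion, N-persistence and N-relative success. Adding the last four postulates of the list above gives what we call the *twelve postulates*.

**Observation 1 ([9, Theorem 1]).** An operator is induced by a two level system of spheres if and only if it satisfies the eleven postulates obtained from the twelve by omitting N-relative success.

We need one further postulate. It is the counterpart for $\odot$ of the contraction property known as partial antitony [1, 14].

- **(Weak superexpansion)** $\mathbf K\odot\alpha\subseteq(\mathbf K\odot(\alpha\vee\beta))+\alpha$.

**Observation 2.** Let $\odot$ satisfy closure and extensionality.

(a) ([8]) Consistency preservation, weak relative success and N-recovery imply N-relative success.

(b) N-relative success implies consistency preservation.

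(c) Inclusion, disjunctive overlap and N-recovery imply weak superexpansion.

Thus the eleven postulates imply the core postulates and weak superexpansion. The core postulates are equivalent to the AGM postulates other than success, together with N-persistence and N-relative success.

## 4 Local and Linked Systems of Spheres

In the first construction, each world $w$ has its own chain of spheres $S_w(u)$. The sphere $S_w(u)$ collects the exceptions to the rule that $u$ is more plausible than $w$. The rule applies when the input excludes all its exceptions.

**Definition 3.** Let $C\subseteq V\subseteq W$, and let $S_w(u)\subseteq W$ be given for all $u,w\in V$. Write

$$u\prec_\alpha w\quad\text{if and only if}\quad S_w(u)\cap\|\alpha\|=\emptyset .$$

The pair $(V,S)$ is a *local system of spheres* centred on $C$ if the following hold for all $u,u',w,x\in V$ and all $\alpha$.

- **(L1)** $S_w(u)\subseteq S_w(u')$ or $S_w(u')\subseteq S_w(u)$.
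- **(L2)** If $x\notin S_w(u)$, then $S_x(u)\subseteq S_w(u)$ or $S_w(x)\subseteq S_w(u)$.
- **(L3)** $S_w(u)\cup S_u(w)$ contains $u$ or $w$.
- **(L4)** If $w\in C$, then $w\in S_w(u)$. If $u\in C$ and $u\ne w$, then $S_w(u)\subseteq C\cap\{w\}$.
- **(L5)** If $w\notin C$ and $u\notin S_w(u)$, then $S_w(u)\subseteq V$.
- **(L6)** If $V\cap\|\alpha\|\neq\emptyset$, then this set has a $\prec_\alpha$-minimal element.

The induced operator has $\mathbf K\odot\alpha=\mathbf K$ if $\|\alpha\|$ misses $V$. Otherwise,

$$\mathbf K\odot\alpha=Th(\{w\in V:\text{there is no }u\in V\cap\|\alpha\|\text{ with }u\prec_\alpha w\}).$$

Here $V$ is the set of plausible worlds. Conditions (L2) and (L3) make $\prec_\alpha$ negatively transitive and asymmetric on $V\cap\|\alpha\|$, so each input ranks its plausible worlds. Condition (L6) is the usual limit assumption, and it is automatic when $W$ is finite. Condition (L4) centres the system. Condition (L5) says that an implausible exception can only protect a $\mathbf K$-world.

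The second construction has a single chain, whose spheres are sets of pairs. A pair $(v,w)$ is a *link*: if the input leaves $v$ open, the agent must take $w$ seriously. For $R\subseteq W\times W$ and $A\subseteq W$, write

$$\Delta(A)=\{(w,w):w\in A\},\qquad R^\circ=\{w:(w,w)\in R\},\qquad R[A]=\{w:(v,w)\in R\text{ for some }v\in A\}.$$

We call $R$ *diagonal* if $R=\Delta(R^\circ)$.

**Definition 4.** A *linked system of spheres* centred on $C$ is a family $\mathbb R$ of subsets of $W\times W$ such that:

- **(R1)** $\mathbb R$ is totally ordered by inclusion.
- **(R2)** $\Delta(C)$ is the least element of $\mathbb R$.
- **(R3)** If $(v,w)\in R\in\mathbb R$, then $w\in R^\circ$.
- **(R4)** If $R^\circ$ meets $\|\alpha\|$ for some $R\in\mathbb R$, then there is a least such $R$, denoted $R_\alpha$.
- **(R5)** If there is no such $R$, then $R[\|\alpha\|]\subseteq C$ for all $R\in\mathbb R$.

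The induced operator has $\mathbf K\odot\alpha=Th(R_\alpha[\|\alpha\|])$ if $R_\alpha$ exists, and $\mathbf K\odot\alpha=\mathbf K$ otherwise.

Linked systems allow any number of credibility levels. Take a system of spheres $\mathbb S$ and sets $D_S\subseteq S$ that increase with $S$, with $D_C=\emptyset$. The relations $\Delta(S)\cup(\bigcup\mathbb S\times D_S)$ form a linked system, whose outcomes are $Th((S_\alpha\cap\|\alpha\|)\cup D_{S_\alpha})$. Definition 2 is the case in which each $D_S$ is $\emptyset$ or $C$.

### 4.1 Representation theorems

**Theorem 1.** Let $\mathbf K$ be a consistent belief set and $\odot$ an operator on $\mathbf K$. The following are equivalent:

1. $\odot$ satisfies the core postulates.
2. $\odot$ is induced by a local system of spheres centred on $\|\mathbf K\|$.

**Corollary 1.** An operator $\div$ on a consistent belief set $\mathbf K$ is a supplemented withdrawal if and only if $\mathbf K\div\alpha=\mathbf K\cap(\mathbf K\odot\neg\alpha)$ for all $\alpha$, where $\odot$ is induced by some local system of spheres with $V=W$.

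The next theorem determines when a single chain is enough.

**Theorem 2.** Let $\mathbf K$ be a consistent belief set and $\odot$ an operator on $\mathbf K$. The following are equivalent:

1. $\odot$ satisfies the core postulates and weak superexpansion.
2. $\odot$ is induced by a linked system of spheres centred on $\|\mathbf K\|$.
3. $\odot$ satisfies the core postulates, and there is an AGM revision $\star$ such that $\mathbf K\star\alpha=(\mathbf K\odot\alpha)+\alpha$ whenever $\neg\alpha\notin\mathbf K\odot\alpha$.

To restore the three postulates that were removed, consider the following conditions, for all $R\in\mathbb R$.

- **(R6)** If $(v,w)\in R$ and $v\ne w$, then $w\in C$.
- **(R7)** If $(v,w)\in R$ and $v\ne w$, then $\{v\}\times C\subseteq R$.
- **(R8)** If $u\in R^\circ$, then $(u,u)$ belongs to a diagonal member of $\mathbb R$, or $(u,k)\in R$ for some $k\in C$.

**Theorem 3.** Let $\mathbf K$ be a consistent belief set, and let $\Pi$ be any subset of {weak relative success, strict improvement}. The following are equivalent:

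1. $\odot$ satisfies the core postulates, N-recovery and $\Pi$.
2. $\odot$ is induced by a linked system that satisfies (R6), satisfies (R7) if $\Pi$ contains weak relative success, and satisfies (R8) if $\Pi$ contains strict improvement.

The linked systems satisfying (R6)–(R8) induce exactly the operators of Definition 2.

Observation 1 is therefore the case in which $\Pi$ contains both postulates. The following examples lie outside that case. In both, $W=\{k,a,b,c\}$ and $C=\{k\}$, and we identify inputs and outcomes with their sets of worlds.

**Example 1.** Take the spheres $\Delta(C)$, $\Delta(\{k,a\})\cup\{(b,k)\}$ and $\Delta(W)\cup\{(b,k)\}$. The input $\{a\}$ is accepted. The input $\{a,b\}$ has the same most plausible world, but its outcome is $\{k,a\}$. The agent thus doubts a report because it leaves the far-fetched world $b$ open. Of the twelve postulates, only strict improvement fails.

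**Example 2.** Let inputs containing $k$, and the empty input, have outcome $\{k\}$. Let $\{a,b,c\}$ have outcome $W$. The remaining outcomes are

$$\{a\},\{a,b\}\mapsto W\setminus\{b\},\qquad \{b\},\{b,c\}\mapsto W\setminus\{c\},\qquad \{c\},\{c,a\}\mapsto W\setminus\{a\}.$$

Of the twelve postulates, only N-recovery fails. The operator prefers $a$ to $b$, $b$ to $c$ and $c$ to $a$, so it has no underlying AGM revision. The class in Theorem 1 is therefore strictly larger than the class in Theorem 2.

### 4.2 Limits of representation

We now ask whether more postulates could be removed, or simpler structures used. Let $\Sigma$ be a set of postulates that contains closure and extensionality. Let $N_\Sigma(n)$ be the number of pairs $(\mathbf K,\odot)$ satisfying $\Sigma$, with $\mathbf K$ consistent, in a language with $n$ worlds.

We say that $\Sigma$ has a *semantics of arity $r$* if there is a number $t$ with the following property. Whenever $W$ is finite, some partial map sends the $t$-tuples of relations on $W$ of arity at most $r$ onto the set of these pairs. Nothing is required of the map, so negative results apply to every way of interpreting the relations.

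**Theorem 4.** Let $\Sigma$ be a subset of the twelve postulates that contains closure, extensionality, inclusion and vacuity. Call $\Sigma$ *sufficient* if it meets both of these requirements:

- it contains disjunctive overlap, disjunctive inclusion and N-persistence;
- it contains N-relative success, or all three of consistency preservation, weak relative success and N-recovery.

Then:

(a) If $\Sigma$ is sufficient and contains both weak relative success and N-recovery, then $\log N_\Sigma(n)=\Theta(n\log n)$. The least arity of a semantics is 2.

(b) If $\Sigma$ is sufficient and lacks at least one of these two postulates, then $\log N_\Sigma(n)=\Theta(n^2\log n)$. The least arity of a semantics is 3.

(c) If $\Sigma$ is not sufficient, then $\log_2N_\Sigma(n)\ge\binom{n-3}{\lfloor (n-3)/2\rfloor}$ for $n\ge5$. There is no semantics of any arity.

Sufficient sets imply the core postulates, by Observation 2(a). So among these 256 sets, Theorem 1 covers exactly those that have a semantics of some arity.

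## 5 Related Works

– Two level revisions were introduced by Bonanno [2] and Garapa [8], and were studied through choice structures in [3]. Their sphere semantics comes from [9], and [10] adds a further construction. All these operators are restricted to the three responses described in the Introduction.

– Garapa [8] characterizes a class larger than that of [9], in which vacuity and disjunctive inclusion are weakened. The weak form of the latter concludes only that $(\mathbf K\odot(\alpha\vee\beta))+(\alpha\vee\beta)\subseteq(\mathbf K\odot\alpha)+\alpha$. The operators in row 1 of the proof of Theorem 4(c) belong to this class. Hence it has no semantics of any arity.

– The closest predecessor of linked systems is the framework of Booth, Chopra, Meyer and Ghose [4], extended to incomplete orderings in [5]. The idea that a second relation brings additional worlds into the outcome is theirs. In [4] the outcome is determined by the most plausible relevant worlds, which excludes Example 1. Both frameworks use two binary relations. By Theorem 4(b), no fixed number of binary relations suffices for the classes in Theorems 1 and 2.

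– Sphere or order semantics are known for particular withdrawals, including severe [20], systematic [18] and ring withdrawal [7]. Corollary 1 covers all supplemented withdrawals, with no further substitute for recovery.

– Moderated revision [11] and the versatile operators of Grimaldi, Martinez and Rodriguez [12] allow partial acceptance. Versatile operators are constructed from selection functions and satisfy the semantic form of N-recovery. Our constructions capture the two disjunctive postulates and do not require N-recovery.

– Booth and Varzinczak [6] obtain credibility-limited revisions from biorders over a finite language. Their operators either accept or discard an input. They use postulates outside the twelve, so Theorem 4(c) does not conflict with their results.

– Attaching spheres to each world goes back to Lewis [16]. Our exception sets resemble the attacks on attacks of Modgil [19]. The comparison of inputs through their disjunction, used in the proof of Theorem 2, is the standard device behind Grove-style theorems [13].

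## 6 Conclusion

The sphere semantics of two level credibility-limited revision extends to all operators on a consistent belief set that satisfy the AGM postulates other than success, N-persistence and N-relative success. Local systems represent the whole class, and linked systems represent the part that has an underlying AGM revision. Within the twelve postulates, and with the four basic ones of Theorem 4 retained, this is the largest class that a fixed number of relations on worlds can describe.

We have not given separate structural conditions for weak relative success and strict improvement in the absence of N-recovery. The lower bounds also do not exclude models that contain many copies of each world.

## 7 Appendix

The letters $A,B,D,E,P,Q$ denote definable sets. For an operator satisfying closure and extensionality, put $f(\|\alpha\|)=\|\mathbf K\odot\alpha\|$. By the facts in Section 2.1, the other postulates are equivalent to the following conditions.

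| Postulate | Condition |
|---|---|
| Inclusion | $C\cap A\subseteq f(A)$ |
| Vacuity | if $A$ meets $C$, then $f(A)\subseteq C\cap A$ |
| Disjunctive overlap (DO) | $f(A\cup B)\subseteq f(A)\cup f(B)$ |
| Disjunctive inclusion (DI) | if $A\subseteq B$ and $f(B)$ meets $A$, then $f(A)\subseteq f(B)$ |
| N-persistence (NP) | if $f(B)$ misses $B$, then every $f(A)$ misses $B$ |
| N-relative success (NRS) | if $f(A)$ misses $A$, then $f(A)=C$ |
| Consistency preservation (CP) | $f(A)\neq\emptyset$ |
| Weak relative success (WRS) | $f(A)\subseteq A$ or $C\subseteq f(A)$ |
| Strict improvement (SI) | if $f(A)\subseteq A\subseteq B$, then $f(B)\subseteq B$ |
| N-recovery (NR) | $f(A)\setminus A\subseteq C$ |
| Weak superexpansion (WS) | if $A\subseteq B$, then $f(B)\cap A\subseteq f(A)$ |

Suppose now that $\mathbf K\odot\alpha=Th(F(\|\alpha\|))$ for a map $F$ whose values need not be closed. Then closure and extensionality hold. By the same facts, each condition in the table, if satisfied by $F$, implies the corresponding postulate. For the operators of Definitions 3 and 4, $F(A)$ denotes the set of worlds to which $Th$ is applied, with $F(A)=C$ in the case where the outcome is defined to be $\mathbf K$.

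**Proof of Observation 2.**

(a) Suppose $f(A)$ misses $A$. By NR, $f(A)\subseteq C$. By CP, $f(A)\nsubseteq A$, so WRS gives $C\subseteq f(A)$.

(b) If $f(A)=\emptyset$, then NRS gives $C=\emptyset$, which is false.

(c) Let $A\subseteq B$ and $w\in f(B)\cap A$. If $w\in C$, use inclusion. Otherwise $w\notin f(B\setminus A)$ by NR, so $w\in f(A)$ by DO. ∎

For an operator satisfying the core postulates, call $A$ *plausible* if $f(A)$ meets $A$. Put $V=\|\bigcap_\alpha\mathbf K\odot\alpha\|$.

**Lemma 1.** Assume the core postulates.

(a) $V$ is closed and includes $C$ and every $f(A)$. A definable set is plausible if and only if it meets $V$. In particular, definable supersets of plausible sets are plausible.

(b) If $u\in A\cap f(A)$ and $u\in B\cap f(B)$, then $f(A\cup B)=f(A)\cup f(B)$.

*Proof.* (a) By definition $V$ is closed and includes every $f(A)$, and $f(\emptyset)=C$ by NRS. Hence plausible sets meet $V$. If $\|\beta\|$ is not plausible, NP puts $\neg\beta$ in every $\mathbf K\odot\alpha$, so $\|\beta\|$ misses $V$.

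(b) The set $A\cup B$ is plausible, so by symmetry we may assume that $f(A\cup B)$ meets $A$. By DI it includes $f(A)$. It therefore contains $u\in B$, and so includes $f(B)$ as well. The reverse inclusion is DO. ∎

### Proof of Theorem 1

**(2) to (1).** Write $u\prec_Aw$ for $u\prec_\alpha w$, where $A=\|\alpha\|$. All values of $F$ lie in $V$. By (L6), $F(A)$ meets $A$ exactly when $A$ meets $V$. This gives NP and NRS.

*Inclusion.* If $w\in C\cap A$, then $w\in S_w(u)\cap A$ for all $u$, by (L4). So $w\in F(A)$.

*Vacuity.* Let $u\in C\cap A$ and $w\in V\setminus(C\cap A)$. By (L4), $S_w(u)\subseteq C\cap\{w\}$, which misses $A$. So $w\notin F(A)$.

*DO.* If neither $A$ nor $B$ meets $V$, all three values are $C$. So assume that $A$ meets $V$, and let $w\in V$ lie outside $F(A)\cup F(B)$. Choose $u\in A\cap V$ such that $S_w(u)$ misses $A$.

- If $B$ meets $V$, choose $u'\in B\cap V$ such that $S_w(u')$ misses $B$. By (L1), one of $S_w(u)$ and $S_w(u')$ misses $A\cup B$.
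- If $B$ misses $V$, then $w\notin F(B)=C$. Also $u\notin S_w(u)$, since $u\in A$. By (L5), $S_w(u)$ misses $B$ as well as $A$.

In both cases $w\notin F(A\cup B)$.

*DI.* Let $A\subseteq B$ and $x\in F(B)\cap A$. Then $x\in V$, so both $A$ and $B$ meet $V$. Let $w\in V\setminus F(B)$, and choose $u\in B\cap V$ such that $S_w(u)$ misses $B$. Then $x\notin S_w(u)$. The inclusion $S_x(u)\subseteq S_w(u)$ would give $u\prec_Bx$, contrary to $x\in F(B)$. So (L2) gives $S_w(x)\subseteq S_w(u)$. Hence $x\prec_Aw$, and $w\notin F(A)$.

**(1) to (2).** Take $V$ as in Lemma 1. For $u,w\in V$ define

$$\mathcal D(u,w)=\{D:u\in D\cap f(D)\text{ and }w\notin f(D)\},\qquad S_w(u)=W\setminus\bigcup\mathcal D(u,w).$$

By Lemma 1(b), $\mathcal D(u,w)$ is closed under binary unions, and $f$ preserves these unions.

*The outcomes are correct.* If $A$ misses $V$, then $f(A)=C$ by NRS. Let $A$ meet $V$, and let $w\in V$.

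If $w\notin f(A)$, choose $u\in A\cap f(A)$. Then $A\in\mathcal D(u,w)$, so $u\prec_Aw$.

Conversely, let $u\in A\cap V$ and $u\prec_Aw$. By compactness, $A\subseteq D$ for some $D\in\mathcal D(u,w)$. Since $u\in f(D)\cap A$, DI gives $f(A)\subseteq f(D)$. So $w\notin f(A)$.

Thus $F=f$. Any element of $A\cap f(A)$ witnesses (L6).

*(L1).* Suppose both inclusions fail. Then some $D\in\mathcal D(u,w)$ meets $S_w(u')$, and some $D'\in\mathcal D(u',w)$ meets $S_w(u)$. The set $D\cup D'$ is plausible, so by DI the set $f(D\cup D')$ includes $f(D)$ or $f(D')$. It therefore contains $u$ or $u'$, and by DO it omits $w$. So $D\cup D'$ belongs to $\mathcal D(u,w)$ or to $\mathcal D(u',w)$. This is impossible, because it meets both $S_w(u)$ and $S_w(u')$.

*(L2).* Let $x\in D_0\in\mathcal D(u,w)$. If $x\notin f(D)$ for all $D\in\mathcal D(u,w)$, then $\mathcal D(u,w)\subseteq\mathcal D(u,x)$, so $S_x(u)\subseteq S_w(u)$.

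Otherwise choose $D_1\in\mathcal D(u,w)$ with $x\in f(D_1)$. For any $D\in\mathcal D(u,w)$, the set $E=D\cup D_0\cup D_1$ satisfies $x\in E\cap f(E)$ and $w\notin f(E)$. Thus $D\subseteq E\in\mathcal D(x,w)$. Hence $S_w(x)\subseteq S_w(u)$.

*(L3).* Suppose it fails. Then there are $D\in\mathcal D(u,w)$ and $D'\in\mathcal D(w,u)$, each containing both $u$ and $w$. The values of $f$ are closed, so we can choose $P\ni u$ missing $f(D')$ and $Q\ni w$ missing $f(D)$. Put $E=(P\cup Q)\cap D\cap D'$. Since $u,w\in E$, DI gives $f(E)\subseteq f(D)\cap f(D')$. So $f(E)$ misses $E$, although $E$ meets $V$. This contradicts Lemma 1(a).

*(L4).* If $w\in C$, then by inclusion no member of $\mathcal D(u,w)$ contains $w$. For the second clause, let $u\in C$, $u\ne w$ and $v\notin C\cap\{w\}$. If $w\notin C$, take $D=W$. If $w\in C$, take $D$ containing $u$ and $v$ but not $w$. In both cases $f(D)=C\cap D$, so $v\in D\in\mathcal D(u,w)$.

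*(L5).* Let $w\notin C$ and $u\in D\in\mathcal D(u,w)$. Given $v\notin V$, choose $B\ni v$ missing $V$, so that $f(B)=C$. The set $f(D\cup B)$ meets $D\cup B$ and lies in $V$, so it meets $D$. By DI and DO,

$$f(D)\subseteq f(D\cup B)\subseteq f(D)\cup C.$$

Hence $D\cup B\in\mathcal D(u,w)$, and $v\notin S_w(u)$. ∎

### Proof of Corollary 1

For an extensional operator $\div$ whose outcomes are belief sets, put $h(\|\alpha\|)=\|\mathbf K\div\neg\alpha\|$. Then $\div$ is a supplemented withdrawal exactly when:

- $C\subseteq h(A)$, with equality if $A$ is empty or meets $C$;
- $h(A)$ meets $A$ whenever $A\neq\emptyset$;
- $h$ satisfies DO and DI.

Given such an $h$, let $f(A)=C\cap A$ if $A$ meets $C$, and $f(A)=h(A)$ otherwise. Then $h(A)=C\cup f(A)$. Inclusion and vacuity hold by definition. DO and DI are immediate when the largest set involved meets $C$, and are inherited from $h$ otherwise. Only $\emptyset$ is implausible and $f(\emptyset)=C$, so NP and NRS hold. The closed set $V$ meets every non-empty definable set, so $V=W$. The proof of Theorem 1 now supplies the required system.

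Conversely, let $f$ come from a local system with $V=W$, and put $h(A)=C\cup f(A)$. By Theorem 1, the first two conditions and DO hold. For DI, let $h(B)$ meet $A\subseteq B$. If $A$ meets $C$, then $h(A)=C\subseteq h(B)$. Otherwise $f(B)$ meets $A$, and DI for $f$ applies. ∎

### Proof of Theorem 2

**(2) to (1).** Write $R_A$ for $R_\alpha$, where $A=\|\alpha\|$. If $R_A$ exists, (R3) gives

$$F(A)\subseteq R_A^\circ\qquad\text{and}\qquad F(A)\cap A=R_A^\circ\cap A\ne\emptyset.\tag{$*$}$$

If $R_A$ does not exist, then $A$ misses every $R^\circ$, and hence every value of $F$. This gives NP and NRS. If $A$ meets $C$, then $R_A=\Delta(C)$, which gives inclusion and vacuity.

For DO, if $R_{A\cup B}$ does not exist, all three values are $C$. Otherwise let $R=R_{A\cup B}$. Then $R[A]\subseteq F(A)$: if $R_A$ exists this follows from $R\subseteq R_A$, and if not it follows from (R5). Likewise $R[B]\subseteq F(B)$.

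Finally, let $F(B)$ meet $A\subseteq B$. Then $R_B$ exists and $R_B^\circ$ meets $A$, so $R_A=R_B$. Hence $F(A)\subseteq F(B)$, and $(*)$ gives $F(B)\cap A\subseteq F(A)$. This proves DI and WS.

**(2) to (3).** The core postulates have just been verified. The family $\{R^\circ:R\in\mathbb R\}\cup\{W\}$ is a system of spheres. By $(*)$, its AGM revision has the required property.

**(3) to (1).** Put $g(\|\alpha\|)=\|\mathbf K\star\alpha\|$. Let $A\subseteq B$ and $w\in f(B)\cap A$. By Lemma 1(a), both $A$ and $B$ are plausible. So $g(A)=f(A)\cap A$ and $w\in f(B)\cap B=g(B)$. Disjunctive overlap and success for $\star$ give $g(B)\subseteq g(A)\cup(B\setminus A)$. Hence $w\in g(A)\subseteq f(A)$.

**(1) to (2).** Write $A\le B$ if $f(A\cup B)$ meets $A$. This implies that $A$ is plausible. We need five facts.

(i) *If $A$ is plausible, then $A\le B$ or $B\le A$. Moreover, $A\le B$ if $B\subseteq A$ or $B$ is implausible.* This holds because $A\cup B$ is plausible.

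(ii) *If $A\le B$, then $f(A)\subseteq f(A\cup B)$ and $f(A)\cap B\subseteq f(B)$.* Use DI and then WS.

(iii) *The relation $\le$ is transitive.* Let $A\le B\le D$ and $E=A\cup B\cup D$. The set $f(E)$ meets $A\cup B$ or $B\cup D$. In the second case it includes $f(B\cup D)$, and so it meets $B$. Thus it always meets $A\cup B$. It therefore includes $f(A\cup B)$ and meets $A$. By WS, $f(A\cup D)$ meets $A$.

(iv) *If $f(B)$ meets $A$, then $A\le B$.* The set $A$ is plausible, so by (i) we may assume $B\le A$. Then $f(A\cup B)\supseteq f(B)$ by (ii), and this set meets $A$.

(v) *If $A\le B$ and $B$ meets $C$, then $A$ meets $C$.* This follows from vacuity.

For plausible $B$, define

$$L_B=\{(v,w)\in B\times(f(B)\setminus B):\ w\in f(D)\text{ for every }D\text{ with }v\in D\text{ and }B\le D\}.$$

Note that $L_B=\emptyset$ if $f(B)\subseteq B$, and in particular if $B$ meets $C$. For plausible $A$, define

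$$R_A=\bigcup_{B\le A}\big(\Delta(f(B))\cup L_B\big).$$

Let $\mathbb R$ be the family of these relations.

*The conditions hold.* Condition (R1) follows from (i) and (iii). Condition (R3) holds by construction, with $R_A^\circ=\bigcup_{B\le A}f(B)$. Since $f(W)=C$, we have $B\le W$ exactly when $B$ meets $C$. So $R_W=\Delta(C)$. As $W\le A$ for all $A$, this gives (R2).

If $A$ is plausible, then $R_A^\circ$ meets $A$. Conversely, suppose $R_B^\circ$ meets $A$. Then $f(D)$ meets $A$ for some $D\le B$. By (iv), $A\le D\le B$, so $A$ is plausible and $R_A\subseteq R_B$. This proves (R4), and shows that $R_A$ is the sphere denoted $R_\alpha$ in Definition 4.

For (R5), let $A$ be implausible, and let $(v,w)$ be a link with $v\in A$. Since $v\notin V$, the link belongs to some $L_B$. By (i), $B\le A$, so $w\in f(A)=C$.

*The outcomes are correct.* For implausible $A$ this is NRS. Let $A$ be plausible. The inclusion $R_A[A]\subseteq f(A)$ follows from (ii) for the diagonal links, and from the definition of $L_B$ for the others. The diagonal links also give $f(A)\cap A\subseteq R_A[A]$.

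Let $w\in f(A)\setminus A$, and suppose that $(v,w)\notin L_A$ for all $v\in A$. Then each $v\in A$ lies in a set $D_v$ with $A\le D_v$ and $w\notin f(D_v)$. By compactness, finitely many of these sets, $D_1,\dots,D_m$, cover $A$. Let $D$ be their union. By DO, $w\notin f(D)$.

However, $D$ is plausible, so $f(D)$ meets $A\cup D_j$ for some $j$. By DI and (ii),

$$w\in f(A)\subseteq f(A\cup D_j)\subseteq f(D),$$

a contradiction. Hence $R_A[A]=f(A)$. ∎

### Proof of Theorem 3

**(2) to (1).** The core postulates hold by Theorem 2. Condition (R6) gives NR. Under (R7), if $R_A[A]\nsubseteq A$, then some link leaves $A$, so $C\subseteq R_A[A]$. This gives WRS.

Assume (R8). We claim that

$$F(A)\subseteq A\quad\text{if and only if}\quad R_A\text{ exists and is diagonal}.\tag{$**$}$$

The implication from right to left is clear. If $R_A$ does not exist, then $F(A)=C$ is non-empty and misses $A$. If $R_A$ exists and is not diagonal, then $A$ misses $C$. Choose $u\in R_A^\circ\cap A$. A diagonal sphere containing $(u,u)$ would include $R_A$, which is impossible. So (R8) shows that $F(A)$ meets $C$, and hence $F(A)\nsubseteq A$.

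This proves the claim. SI follows, because $R_B\subseteq R_A$ whenever $A\subseteq B$ and $R_A$ exists.

**(1) to (2).** By Observation 2(c), we can use the system constructed in the proof of Theorem 2. Condition (R6) is immediate from NR.

Assume WRS, and let $(v,w)\in L_B$. Then $w\in C$ and $B$ misses $C$. Any $D\ni v$ with $B\le D$ misses $C$, by (v). So $w\in f(D)\setminus D$, and WRS gives $C\subseteq f(D)$. This applies in particular to $D=B$. Hence $\{v\}\times C\subseteq L_B$, which proves (R7).

Assume SI, and call $B$ *accepted* if $f(B)\subseteq B$. We first show that if $B$ is accepted and $D\le B$, then $D$ is accepted. If $D$ meets $C$, this is vacuity. Otherwise $B\cup D$ misses $C$, by (v), and it is accepted, by SI. So $f(B\cup D)$ misses $C$. By (ii), $f(D)$ misses $C$ too, and NR shows that $D$ is accepted. It follows that $R_B$ is diagonal for every accepted $B$.

Now let $u\in R_A^\circ$, say $u\in f(B)$ with $B\le A$. If $B$ is accepted or $u\in C$, then $(u,u)$ lies in a diagonal sphere. Otherwise $B$ misses $C$, and $u\in B$ by NR. Let

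$$\mathcal E=\{D:u\in D\text{ and }B\le D\}.$$

No $D\in\mathcal E$ is accepted, since $B$ is not. So $f(D)$ meets $C$, by NR. Also $u\in f(D)$, by (ii).

For $D,D'\in\mathcal E$ we have $B\le D\le D\cap D'$, so $D\cap D'\in\mathcal E$. By DI, $f(D\cap D')\subseteq f(D)\cap f(D')$. The closed sets $C\cap f(D)$, for $D\in\mathcal E$, therefore have the finite intersection property. Let $k$ be a common element. Since $B\in\mathcal E$, we have $k\in f(B)\setminus B$. Thus $(u,k)\in L_B\subseteq R_A$, which proves (R8).

**The last assertion.** Given (R6)–(R8), put

$$\mathbb S=\{R^\circ:R\in\mathbb R\},\qquad \mathbb S_i=\{R^\circ:R\in\mathbb R\text{ is diagonal}\}.$$

The diagonal spheres form an initial segment of $\mathbb R$, so this is a two level system. By minimality, $R_A^\circ\in\mathbb S_i$ exactly when $R_A$ is diagonal, and in that case $F(A)=R_A^\circ\cap A$. If $R_A$ is not diagonal, then $(*)$, $(**)$, NR and WRS give $F(A)=C\cup(R_A^\circ\cap A)$. So the two systems induce the same operator.

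Conversely, given $(\mathbb S_i,\mathbb S)$, take $\Delta(S)$ for $S\in\mathbb S_i$, and $\Delta(S)\cup(W\times C)$ for $S\in\mathbb S\setminus\mathbb S_i$. These relations satisfy (R1)–(R8) and induce the same operator. ∎

### Proof of Theorem 4

Here $|W|=n$, and every set of worlds is definable. A semantics of arity $r$ implies $\log N_\Sigma(n)=O(n^r)$. The negative claims about arity therefore follow from the lower bounds on $N_\Sigma$.

**(a)** By Theorem 3, each operator is induced by a linked system satisfying (R6) and (R7). Each sphere then has the form $\Delta(R^\circ)\cup(X_R\times C)$, where $X_R$ is the set of sources of its non-diagonal links.

Only the spheres $R_{\{u\}}$ affect the outcomes, since $R_A=R_{\{u\}}$ for $u\in R_A^\circ\cap A$. So the operator is determined by $C$ and the two binary relations $v\in R_{\{u\}}^\circ$ and $v\in X_{R_{\{u\}}}$. This is a semantics of arity 2.

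These spheres form a chain with at most $n$ members, along which $R^\circ$ and $X_R$ increase. Record, for each world, the first position at which it enters $R^\circ$ and the first at which it enters $X_R$, if there are such positions. This gives $N_\Sigma(n)\le(n+1)^{2n}$.

For the lower bound, each linear order on $W$ gives a diagonal linked system, formed from its non-empty initial segments. The resulting $n!$ pairs are distinct and satisfy all twelve postulates.

**(b)** By Theorem 1, each operator is determined by $C$, $V$ and the ternary relation $v\in S_w(u)$. This is a semantics of arity 3.

For fixed $w$, the sets $S_w(u)$ form a chain with at most $n$ members. Record the position of $S_w(u)$ for each $u$, and the first position containing $v$, if any, for each $v$. This gives $N_\Sigma(n)\le4^n(n+1)^{2n^2}$.

For the lower bound, let $m=\lfloor(n-1)/3\rfloor$. Choose distinct worlds $k$ and $u_j,v_j,w_j$ for $1\le j\le m$. If $\Sigma$ lacks WRS, put $C=\{k,w_1,\dots,w_m\}$. Otherwise $\Sigma$ lacks NR, and we put $C=\{k\}$. Let

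$$Y_l=\{k,w_1,\dots,w_m,u_1,\dots,u_l\}\quad(1\le l\le m),\qquad Y_{m+1}=W.$$

For each function $\tau:\{1,\dots,m\}^2\to\{1,\dots,m\}$, take the linked system consisting of $\Delta(C)$ and the spheres

$$\Delta(Y_l)\cup(W\times\{k\})\cup\{(v_i,w_j):\tau(i,j)\le l\}\qquad(1\le l\le m+1).$$

The core postulates and CP hold, by Theorem 2 and Observation 2(b). If $A$ misses $C$, then $k\in F(A)\setminus A$. So $F(A)\subseteq A$ exactly when $A$ meets $C$, and SI holds. The first choice of $C$ gives NR, and the second gives WRS. Thus $\Sigma$ holds in either case.

For $l\le m$, we have $w_j\in F(\{u_l,v_i\})$ exactly when $\tau(i,j)\le l$. Different functions therefore give different operators, and $N_\Sigma(n)\ge m^{m^2}$.

**(c)** Choose distinct worlds $k,k',z$, and let $Z$ be the set of the other $n-3$ worlds. Let $\mathcal U$ be any family of $\lfloor(n-3)/2\rfloor$-element subsets of $Z$. Call $A$ *large* if it includes a member of $\mathcal U$. Supersets of large sets are large, and $\emptyset$ is not large.

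Put $f(A)=C\cap A$ if $A$ meets $C$. For $A$ missing $C$, define $f(A)$ by one of the following rows.

| Row | Omitted | $C$ | $f(A)$ |
|---|---|---|---|
| 1 | DI | $\{k\}$ | $A$ if $A$ is large; otherwise $A\cup C$ |
| 2 | NP | $\{k\}$ | $C$ if $A$ is large; otherwise $A\cup C$ |
| 3 | DO | $\{k\}$ | $A\cup C$ if $A$ is large or $A=\{z\}$; otherwise $(A\setminus\{z\})\cup C$ |
| 4 | NRS, WRS | $\{k,k'\}$ | $\{k\}$ if $A$ is large; otherwise $C$ |
| 5 | NRS, CP | $\{k\}$ | $\emptyset$ if $A$ is large; otherwise $C$ |
| 6 | NRS, NR | $\{k\}$ | $C$ if $A$ is large and $z\notin A$; otherwise $\{k,z\}$ |

We check that each row satisfies all twelve postulates, except possibly those it omits. Closure, extensionality, inclusion and vacuity hold by construction. CP, WRS and NR can be read off the table.

*SI.* The sets with $f(A)\subseteq A$ are those that meet $C$, together with the large sets in rows 1 and 5. These families are closed upwards.

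*NP and NRS.* In rows 1 and 3, $f(A)$ misses $A$ only for $A=\emptyset$, and $f(\emptyset)=C$. In row 2, $f(A)=C$ whenever $f(A)$ misses $A$. In rows 4 and 5, all values lie in $C$, and $f(B)$ meets $B$ whenever $B$ meets $C$. In row 6 the same holds with $\{k,z\}$ in place of $C$.

*DO.* This is immediate if $A\cup B$ meets $C$, so suppose it does not.

- In row 1, $A\cup B\subseteq f(A)\cup f(B)$. If $k\in f(A\cup B)$, then $A$ is not large, so $k\in f(A)$.
- In row 2, either $f(A\cup B)=C\subseteq f(A)$, or none of $A$, $B$, $A\cup B$ is large and equality holds.
- In rows 4 and 5, $f(A\cup B)\subseteq f(A)$.
- In row 6, $k\in f(A)$. If $z\in f(A\cup B)$, then $z\in A\cup B$ or $A$ is not large, so $z\in f(A)\cup f(B)$.

*DI.* Let $f(B)$ meet $A\subseteq B$. If $B$ meets $C$, then so does $A$, and $f(A)\subseteq f(B)$. Suppose $B$ misses $C$.

- In row 2, $f(B)=B\cup C\supseteq f(A)$.
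- In row 3, the same holds unless $B$ is not large and $z\notin f(B)$. In that case $A$ is not large and $A\ne\{z\}$, so $f(A)=(A\setminus\{z\})\cup C\subseteq f(B)$.
- In rows 4 and 5, this case cannot occur.
- In row 6, $f(B)=\{k,z\}\supseteq f(A)$.

Row 1 also satisfies the weak form of DI quoted in Section 5, because there $f(A)\cap A=A$ whenever $A$ misses $C$.

A set $\Sigma$ that is not sufficient lacks all the omitted postulates of at least one row, so the operators of that row satisfy $\Sigma$. For each $\lfloor(n-3)/2\rfloor$-element set $Y\subseteq Z$, the value $f(Y)$ determines whether $Y\in\mathcal U$; in row 3, use $f(Y\cup\{z\})$ instead. Different families $\mathcal U$ therefore give different operators. This proves the stated bound, which grows faster than every polynomial in $n$. ∎
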